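# With a Shared Marginal and Two Margins, the Number of Training Domains Is Set by Polynomial Approximation of the Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of binary domain generalization in the two-stage setting of Wang, Wu & Zhang (2024). All domains share an instance marginal. Each has Massart margin $h$, and its Bayes classifier agrees pointwise, with margin $g$, with that of the mixture. These classifiers lie in a class of VC dimension $2\le V<\infty$.

Let $k$ be the least degree of a polynomial that approximates the sign on $\{h\le|u|\le1\}$ with error below $g$. Fix the class, the margins and the number $n\ge k$ of examples per domain. Then the minimax excess error from $E$ domains is $E^{-(k+1)/(2k)}$, up to a logarithmic factor. As $g=h$ decreases, the exponent takes every value $1,\frac23,\frac35,\frac47,\dots$. For fixed $n$, the earlier $1/E$ lower bound can therefore be improved polynomially exactly when $h\le\sqrt2-1$.

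On an instance space of $V$ points we remove the logarithm and find the sharp dependence on $V$ and $n$. For $n\le V$, empirical risk minimization (ERM) is rate-optimal until $E$ reaches $(V/n)^k$. Yet for fixed $n\ge k\ge3$, every learner that pools the domains is polynomially suboptimal as $E\to\infty$.

## 1 Introduction

In domain generalization, a learner receives $n$ examples from each of $E$ randomly drawn domains and is tested on a new one (Blanchard et al., 2011). Methods that use the grouping into domains rarely beat ERM on the pooled data (Gulrajani & Lopez-Paz, 2021).

Wang et al. (2024) attribute this to a shortage of domains. In their hard instance, a common labeling is perturbed once to produce a domain, and again to produce an example. With margin $h$ at both stages, they state a lower bound of order $\min\{V/(Eh),\sqrt{V/E}\}$. They leave open whether it is tight and how the answer depends on $n$.

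We answer both questions for the class of all domain distributions that have a shared marginal and these two margins. Each margin would ordinarily give the fast rate $1/E$, but together they need not. At a given instance, a majority of noisy domains can be balanced by a minority of clean domains with the opposite label. The majority is then visible only in domains that label this instance several times. The number of repetitions needed is the degree $k$ in the abstract, and it determines the rate (Table 1).

*Table 1: Minimax rates in this class, up to logarithms, for fixed $g=h$, fixed $V\ge2$ and fixed $n\ge k$.*

| Margin | $k$ | Excess error | Domains to recover the Bayes classifier to error $\epsilon$ |
|---|---|---|---|
| $h>\sqrt2-1$ | 1 | $E^{-1}$ | $\epsilon^{-1}$ |
| $0.2708\ldots<h\le\sqrt2-1$ | 3 | $E^{-2/3}$ | $\epsilon^{-3}$ |
| next interval | 5 | $E^{-3/5}$ | $\epsilon^{-5}$ |
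| small $h$ | $\Theta(\frac1h\log\frac1h)$ | $E^{-\frac12-\frac1{2k}}$ | $\epsilon^{-k}$ |

## 2 Related Work

For one distribution with a fixed margin, the minimax excess error is inversely proportional to the sample size, up to a logarithm (Massart & Nédélec, 2006). The size of the margin does not affect the exponent.

For many domains, Gouk et al. (2024) show that ERM is essentially minimax optimal in several covariate-shift families. Dwork et al. (2025) characterize the number of domains needed to keep the error below a threshold on most domains. Garg et al. (2021) study efficient learning when noise rates vary and all domains have the same target. Zheng (2026) gives upper bounds for ERM under within-domain margins, measured against each domain's own Bayes classifier. To our knowledge, the intermediate exponents in Table 1 have not appeared in this literature.

Our tools have established sources. The duality between matching moments and polynomial approximation was used for minimax bounds by Lepski et al. (1999) and Cai & Low (2011). Raskhodnikova et al. (2009) combine moment matching with the rarity of $k$-fold collisions. Tian et al. (2017) estimate binomial mixtures through their moments, and arXiv:2612.48663 gives minimax rates for threshold quantities such as majority-vote accuracy. Approximation of the sign is classical (see Eremenko & Yuditskii, 2007), as is estimation by pairwise tests (Birgé, 1983).

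## 3 Minimax Bounds for Domain Generalization

**Notation.** Labels are $\pm1$. The class $\mathcal F$ on $\mathcal X$ has VC dimension $2\le V<\infty$ and satisfies the usual measurability conditions. Domain $e$ has regression function $\Delta_e(x)=\mathbb E_{P_e}[Y\mid X=x]$ and Bayes classifier $B_e=\operatorname{sgn}\Delta_e$. We write $L(f)$ for the error of $f$ on the mixture of all domains.

**Problem setups.** Fix $g,h\in(0,1)$. A domain distribution belongs to $\mathcal P(g,h,\mathcal F)$ if all its domains have the same instance marginal $\mu$, and the following hold for some $f^*\in\mathcal F$.

1. *Margin within domains.* Almost surely, $|\Delta_e|\ge h$ and $B_e\in\mathcal F$.
2. *Margin between domains.* $f^*(x)\,\mathbb E B_e(x)\ge g$ for $\mu$-almost every $x$.
3. *Bayes optimality.* $\tau(x):=f^*(x)\,\mathbb E\Delta_e(x)\ge0$ for $\mu$-almost every $x$.

This definition collects the conditions that Wang et al. impose or verify for their hard instance, which lies in $\mathcal P(h,h,\mathcal F)$. It gives
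$$L(f)-L(f^*)=\int_{\{f\ne f^*\}}\tau\,d\mu .$$
The learner knows $g,h,\mathcal F$, but not $\mu$. We study the excess error and the label recovery error,
$$R_{E,n}=\inf_{\hat f}\sup_{\mathcal P(g,h,\mathcal F)}\mathbb E\big[L(\hat f)-L(f^*)\big],\qquad D_{E,n}=\inf_{\hat f}\sup_{\mathcal P(g,h,\mathcal F)}\mathbb E\,\mu(\hat f\ne f^*).$$
Our lower bounds allow randomized learners with arbitrary outputs. Our upper bounds use learners that output members of $\mathcal F$.

For odd $j$, let
$$\alpha_j(h)=\min_{q\text{ odd},\ \deg q\le j}\ \max_{h\le|u|\le1}|q(u)-\operatorname{sgn}u|,$$
and let $k$ be the least odd $j$ with $\alpha_j(h)<g$. For $n\ge k$, put
$$r_{E,n}=\min\Big\{1,\ \sqrt{\frac V{En}},\ \frac Vn E^{-\frac{k+1}{2k}}\Big\},\qquad d_{E,n}=\min\Big\{1,\ \frac VnE^{-\frac1k}\Big\}.$$
For $n<k$, delete the last entry of each minimum.

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ such that, for every $\mathcal F$ and all $E,n\ge1$,*
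$$R_{E,n}\ge c\,h^2\,r_{E,n},\qquad D_{E,n}\ge c\,d_{E,n}.$$
*Both risks are also at least $\frac g4(1-g^2)^E$, even for $n=\infty$.*

**Theorem 2 (Upper bound on $V$ points).** *Suppose $|\mathcal X|=V$. There is $C=C(g,h)$ such that, for all $E,n\ge1$,*
$$R_{E,n}\le C\big(r_{E,n}+e^{-E/C}\big),\qquad D_{E,n}\le C\big(d_{E,n}+e^{-E/C}\big).$$

**Theorem 3 (Upper bound for every class).** *There is $C=C(g,h,V)$ such that, if $n\ge k$ and $E\ge C\log(2En)$, then*
$$R_{E,n}\le\frac Cn\Big(\frac{\log(2En)}E\Big)^{\frac{k+1}{2k}},\qquad D_{E,n}\le\frac Cn\Big(\frac{\log(2En)}E\Big)^{\frac1k}.$$

**Proposition 4 (The degree $k$).** *The degree $k$ is finite, and $k=1$ exactly when $g>\frac{1-h}{1+h}$. For $g=h$, every odd value of $k$ occurs on a nondegenerate interval of $h$, and $k=\Theta(\frac1h\log\frac1h)$ as $h\to0$.*

The proofs are in Appendices A–C. On $V$ points, for fixed margins, $n\ge k$ and small $\epsilon$, Theorems 1 and 2 show that the number of domains needed is
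$$\Theta\Big(\min\Big\{\frac V{n\epsilon^2},\Big(\frac V{n\epsilon}\Big)^{\frac{2k}{k+1}}\Big\}+\log\frac1\epsilon\Big)\quad\text{and}\quad\Theta\Big(\Big(\frac V{n\epsilon}\Big)^{k}+\log\frac1\epsilon\Big)$$
for excess error and label recovery, respectively. If $n<k$, no number of domains recovers $f^*$. Thus $k$ is also the exact minimum number of examples per domain for recovery.

**Differences between our work and Wang et al. (2024).** Their instance has $|\Delta_e|=h$ at the informative points. Ours lets $|\Delta_e|$ vary in $[h,1]$, as the Massart condition permits. For fixed $n$ and $h\le\sqrt2-1$, this gives a polynomially larger bound as $E\to\infty$.

At $n=\infty$, their stated bound fails on $\mathcal P(h,h,\mathcal F)$. The learner then sees $\mu$ and every $B_e$. By Hoeffding's inequality, a pointwise majority vote errs with probability at most $e^{-Eh^2/2}$. Projection onto $\mathcal F$ in $L^1(\mu)$ gives $R_{E,\infty}\le2e^{-Eh^2/2}$. The Hellinger calculation in their full manuscript (Theorem 8) contains the mass $p$ of an instance, which is appropriate only when a domain supplies one example. Without a shared marginal, domains can be point masses, and bounds of their form follow from Massart & Nédélec (2006).

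## 4 When Can ERM Be Beaten?

Conditionally on the domains, the examples are independent, so the standard VC bound applies to the average training distribution. Moreover,
$$\mathbb E\int\Big|\frac1E\sum_e\Delta_e-\mathbb E\Delta_e\Big|\,d\mu\le E^{-1/2}.$$
Hence pooled ERM has expected excess error $O(\sqrt{V/(En)}+E^{-1/2})$. By Theorem 1, **if $n\le V$ and $E\le(V/n)^k$, no learner improves on the worst-case error of ERM by more than a factor $O(h^{-2})$.**

With more domains, the grouping matters. Call a learner *pooled* if it sees only the multiset of all $En$ examples.

**Theorem 5.** *Let $k\ge3$, and fix $\mathcal F$ and $n$. For all sufficiently large $E$, every pooled learner has expected excess error at least $h/(32\sqrt E)$ on some member of $\mathcal P(g,h,\mathcal F)$.*

For fixed $n\ge k\ge3$, the learner of Theorem 3 therefore beats every pooled learner by a factor $E^{1/(2k)}$, up to a logarithm. For some classes this advantage requires exponentially many domains.

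**Theorem 6.** *Let $k\ge3$. For every integer $v\ge v_0(h)$, there is a finite class with VC dimension between $v$ and $3v+1$ such that, whenever $n\le v$ and $E\le2^{v/5}$,*
$$R_{E,n}\ge\frac14\min\Big\{g,\sqrt{\frac v{32En}}\Big\},\qquad D_{E,n}\ge\frac14 .$$

In particular, when $k\ge3$, the constant in Theorem 3 must grow at least exponentially with $V$.

## 5 Conclusion

With a shared marginal and margins at both stages, the optimal exponent in the number of domains is $(k+1)/(2k)$ for every fixed $n\ge k$. This gives a precise form to the thesis of Wang et al. When $n\ge k\ge3$, methods better than ERM exist, but their worst-case advantage may require $(V/n)^k$ domains, or exponentially many.

We have not determined the sharp dependence of the constants on $g$ and $h$, or whether the logarithm in Theorem 3 is needed. Adaptation to unknown margins also remains open.

## A Proof of Theorem 1

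### A.1 Preparation

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $H$ dominates total variation and does not increase under a channel. Its square is subadditive over products.

We use Assouad's argument (Tsybakov, 2009, Chapter 2) in the following form. Let $a$ be uniform on a sign cube. If flipping $a_i$ always changes the law of the data by at most $1/2$ in total variation, then every estimate of $a_i$ errs with probability at least $1/4$.

**Lemma 7.** *If $k\ge3$, there is a probability measure $\nu$ on $\{h\le|u|\le1\}$ such that $\int\operatorname{sgn}u\,d\nu\ge g$ and $\int u^j\,d\nu=0$ for all odd $j<k$.*

*Proof.* In $C[h,1]$, the constant $1$ is at distance $\alpha_{k-2}\ge g$ from the odd polynomials of degree at most $k-2$. The Hahn–Banach and Riesz theorems give a signed measure $\omega$ of norm one that annihilates these polynomials and has total mass $\alpha_{k-2}$. Let $\nu$ be $\omega^+$ plus the reflection of $\omega^-$ through zero. Then $\nu$ is a probability measure, and $\int\phi\,d\nu=\int\phi\,d\omega$ for every odd $\phi$. ∎

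For $t\in[0,1]$, define $d\nu_t=(1+tu)\,d\nu$, and put $\sigma^2=\int u^2d\nu\ge h^2$. Since $\nu$ has mean zero, $\nu_t$ is a probability measure. It satisfies
$$\int\operatorname{sgn}u\,d\nu_t\ge g,\qquad\int u\,d\nu_t=t\sigma^2,\qquad H(\nu_t,\nu)\le t\sigma. \tag{1}$$
The last inequality uses $|\sqrt{1+z}-1|\le|z|$.

**Lemma 8.** *Draw $U\sim\nu_t$. Let $Q_t^\pm$ be the law of $N$ signs that are conditionally independent with mean $\pm U$. If $N<k$, then $H^2(Q_t^+,Q_t^-)\le4t^2\sigma^2$.*

*Proof.* We have
$$Q_0^+(y)-Q_0^-(y)=2^{-N}\int\Big[\prod_i(1+y_iu)-\prod_i(1-y_iu)\Big]d\nu=0,$$
because the integrand is an odd polynomial of degree below $k$. By (1), $H(Q_t^\pm,Q_0^\pm)\le t\sigma$. The triangle inequality finishes the proof. ∎

### A.2 Constructing the hard instance

First suppose $k\ge3$. Take shattered points $x_1,\dots,x_V$. Give each of the first $V-1$ points mass
$$p=\begin{cases}\min\{1/(V-1),\ (16E)^{-1/k}/n\},&n\ge k,\\ 1/(V-1),&n<k,\end{cases}$$
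and give the remaining mass to $x_V$. Put $t=\min\{1,(32Enp\sigma^2)^{-1/2}\}$.

For $a\in\{\pm1\}^{V-1}$, define
$$\Delta_e(x_i)=a_iU_{e,i}\quad(i<V),\qquad\Delta_e(x_V)=1,$$
where the $U_{e,i}$ are independent with law $\nu_t$. Off these points, let $\Delta_e$ equal a member of $\mathcal F$ that realizes its signs on them.

By (1), this instance lies in $\mathcal P(g,h,\mathcal F)$, with $f^*(x_i)=a_i$. The mixture margin at each $x_i$ with $i<V$ is
$$\tau=t\sigma^2\ge h^2\min\{1,(32Enp)^{-1/2}\}. \tag{2}$$

### A.3 Reducing to label recovery

Flip $a_i$ and condition on the instances drawn from one domain. Their law does not depend on $a$. Let $N\sim\mathrm{Bin}(n,p)$ count those equal to $x_i$. The $N$ labels at $x_i$ are independent of the other labels, whose law is unchanged.

By Lemma 8 and subadditivity, the two laws of the whole training set satisfy
$$H^2\le E\big[4t^2\sigma^2\Pr(N\ge1)+2\Pr(N\ge k)\big]\le\tfrac18+\tfrac18 .$$
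Here we used $\Pr(N\ge j)\le(np)^j$, and $\Pr(N\ge k)=0$ when $n<k$. Each $a_i$ is therefore misestimated with probability at least $1/4$.

If $k=1$, use the same $p$ and take $U_{e,i}=1$. Then $\tau=1$ satisfies the bound in (2), and $H^2\le2Enp\le1/8$. The same conclusion follows.

In both cases, $D_{E,n}\ge(V-1)p/4$ and $R_{E,n}\ge(V-1)p\tau/4$. Since $(V-1)p\ge d_{E,n}/32$, the bound on $D_{E,n}$ follows, and (2) gives
$$R_{E,n}\ge ch^2\min\Big\{d_{E,n},\sqrt{\frac{Vd_{E,n}}{En}}\Big\}=ch^2r_{E,n}.$$

For the last assertion, put all mass on $x_1$, and let $\Delta_e(x_1)$ be a sign with mean $ag$, where $a=\pm1$. The two laws of the $E$ domains have affinity $\sum\sqrt{PQ}=(1-g^2)^{E/2}$. Every test has average error at least
$$\tfrac12\sum\min(P,Q)\ge\tfrac14\Big(\sum\sqrt{PQ}\Big)^2=\tfrac14(1-g^2)^E.$$
Each error costs $g$ in excess risk. ∎

## B Proofs of the Upper Bounds

### B.1 Preparation

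Let $q(u)=\sum_{j=1}^kq_ju^j$ attain $\alpha_k(h)$. Set
$$\gamma=g-\alpha_k(h)>0,\qquad A=\max\Big\{1,\sum_jj|q_j|\Big\},\qquad\psi(y_1,\dots,y_k)=\sum_{j=1}^kq_j\,y_1\cdots y_j .$$
Then $|\psi|\le A$, and $q$ is $A$-Lipschitz on $[-1,1]$. On independent signs with mean $u$, the statistic $\psi$ has mean $q(u)$.

For $n\ge j$, splitting $n$ trials into $j$ groups of size at least $n/(2j)$ gives
$$\Pr(\mathrm{Bin}(n,p)\ge j)\ge\big(1-e^{-np/(2j)}\big)^j\ge\Big(\frac{\min\{1,np\}}{4j}\Big)^j. \tag{3}$$
For $M\sim\mathrm{Bin}(m,\pi)$ and $z>0$, we also use
$$\mathbb E(1+M)^{-1}\le\frac1{m\pi},\qquad\mathbb Ee^{-zM}\le e^{-m\pi(1-e^{-z})}. \tag{4}$$
Because the marginal is shared, the sampled instances are independent of the domains.

### B.2 Proof of Theorem 2

Here $\mathcal F$ contains every labeling, so we may treat each $x$ separately. Constants depend only on $g$ and $h$.

Let $M_j$ count the domains with at least $j$ examples at $x$. Let $S_1$ be the sum of the first label at $x$ over the $M_1$ domains that have one. Let $S_k$ be the sum of $\psi$, applied to the first $k$ labels at $x$, over the $M_k$ domains that have them. With $\beta=\gamma/(2A^2)$ and the convention $0/0=0$, predict
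$$\hat f(x)=\operatorname{sgn}\big(S_1/\sqrt{M_1}+\beta S_k\big).$$

Write $p=\mu(\{x\})>0$ and $\tau=\tau(x)$. By symmetry assume $f^*(x)=1$, and condition on all instances. The terms of $S_1$ are independent with mean $\tau$. The terms of $S_k$ are independent with mean
$$\mathbb Eq(\Delta_e(x))\ge\mathbb EB_e(x)-\alpha_k\ge\gamma.$$
Markov's inequality, Cauchy–Schwarz and Hoeffding's lemma bound the conditional error probability by
$$\big(\mathbb Ee^{-2S_1/\sqrt{M_1}}\big)^{1/2}\big(\mathbb Ee^{-2\beta S_k}\big)^{1/2}\le\exp\Big(1-\tau\sqrt{M_1}-\frac{\gamma^2M_k}{4A^2}\Big).$$
Note that $\tau e^{-\tau\sqrt{M_1}}\le(1+M_1)^{-1/2}$. Put $\pi_j=\Pr(\mathrm{Bin}(n,p)\ge j)$. Averaging over the instances, with Cauchy–Schwarz and (4), gives
$$\Pr(\hat f(x)\ne f^*(x))\le Ce^{-cE\pi_k},\qquad\tau\Pr(\hat f(x)\ne f^*(x))\le C\min\{1,(E\pi_1)^{-1/2}\}\,e^{-cE\pi_k}. \tag{5}$$

Suppose $n\ge k$. By (3), the points with $np\ge1$ contribute at most $Ce^{-cE}$ in total to either risk. For any other point put $\lambda=np$. For each fixed $b>0$, we have $\sup_{\lambda>0}\lambda^be^{-cE\lambda^k}=O(E^{-b/k})$. So this point contributes at most
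$$Cp\min\{1,(E\lambda)^{-1/2}\}e^{-cE\lambda^k}\le C'\min\Big\{p,\ \sqrt{\frac p{En}},\ \frac1nE^{-\frac{k+1}{2k}}\Big\}$$
to the excess error. It contributes at most $C'\min\{p,E^{-1/k}/n\}$ to the recovery error. Summing over $x$, with $\sum p\le1$ and $\sum\sqrt p\le\sqrt V$, proves both bounds.

If $n<k$, use $\pi_1\ge p\ge np/k$ in (5) and sum in the same way. The recovery bound is then trivial. ∎

### B.3 Proof of Theorem 3

Instances may now never repeat. We replace points by cells on which every member of $\mathcal F$ is nearly constant on average. Pairwise tests on these cells locate $f^*$ approximately, and ERM chooses among the surviving candidates.

Put $\delta=\gamma/(13A)$. Under any probability measure, $\mathcal F$ has a $\delta$-net for the disagreement distance of size at most $N_0=\lceil e(V+1)(2e/\delta)^V\rceil$ (Haussler, 1995). Set
$$J=2^{N_0+1},\qquad\ell=\log(2En),\qquad\lambda=K(\ell/E)^{1/k},\qquad\epsilon=\lambda/n.$$
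Here $K$ is a sufficiently large constant depending on $g,h,V$. We assume $E\ge K^k\ell$, so that $\lambda\le1$. The constants $c,C,C'$ below depend on $g,h,V$, but not on $K$.

**Step 1: Estimating the marginal.** The first $\lceil E/2\rceil$ domains give $m\ge En/2$ independent instances from $\mu$. Let $\hat\mu$ be their empirical measure. Let $\mathcal A$ consist of the Boolean combinations of at most $N_0+4$ sets $\{f=1\}$ with $f\in\mathcal F$. Its VC dimension is bounded in terms of $V$ and $N_0$.

By the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/(En)$, every $S\in\mathcal A$ satisfies
$$|\hat\mu(S)-\mu(S)|^2\le\kappa\max\{\mu(S),\hat\mu(S)\},\qquad\kappa=C\ell/m.$$
Fix a first half for which this holds. Then $|\hat\mu(S)-\mu(S)|\le\sqrt{\kappa\hat\mu(S)}+\kappa$. Since $\kappa/\epsilon\le2C/K$, taking $K$ large gives
$$|\hat\mu(S)-\mu(S)|\le\frac\delta{4J}\max\{\hat\mu(S),\epsilon\}. \tag{6}$$
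Consequently, if $S\subseteq\Omega$ both lie in $\mathcal A$ and $\hat\mu(\Omega)\ge\epsilon$, then
$$\mu(\Omega)\ge\epsilon/2,\qquad|\hat\mu(S\mid\Omega)-\mu(S\mid\Omega)|\le\delta/(2J). \tag{7}$$

Let $\mathcal F_0\subseteq\mathcal F$ contain one representative of each realizable labeling of the $m$ instances. By Sauer's lemma, $|\mathcal F_0|\le(m+1)^V$. The representative $f_0$ of $f^*$ satisfies
$$\mu(f_0\ne f^*)\le\min\{\kappa,\delta\epsilon/4\}. \tag{8}$$

**Step 2: The tests.** Consider each pair $f,f'\in\mathcal F_0$, in an arbitrary order, for which $\Omega=\{f\ne f'\}$ has $\hat\mu(\Omega)\ge\epsilon$. Choose a $\delta$-net $G\subseteq\mathcal F$ for $\hat\mu(\cdot\mid\Omega)$ with $|G|\le N_0$. By (7), it is a $2\delta$-net for $\mu(\cdot\mid\Omega)$.

Partition $\Omega$ into at most $J$ cells according to the values of $f$ and of the members of $G$. For a function $\phi$, write $\phi(S)$ for its $\mu$-average on a cell $S$. Put $\theta_S=\mathbb Eq(\Delta_e(S))$. Cells of $\mu$-measure zero are assigned the value zero.

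Call $S$ *heavy* if $\hat\mu(S\mid\Omega)\ge\delta/J$. For a heavy cell, consider the second-half domains with at least $k$ examples in $S$. Apply $\psi$ to the first $k$ such labels in each, and let $\hat\theta_S$ be the average, or zero if there are no such domains. Conditionally on which examples fall in $S$, these terms are independent with mean $\theta_S$.

By (7), a heavy cell has $n\mu(S)\ge\delta\lambda/(4J)$. The second half has at least $E/3$ domains. Hoeffding's inequality, (3) and (4) therefore give
$$\Pr(|\hat\theta_S-\theta_S|>\delta)\le2e^{-cE\lambda^k}=2e^{-cK^k\ell}.$$
There are at most $J(m+1)^{2V}$ cells over all pairs. For large $K$, all the estimates are thus $\delta$-accurate with probability at least $1-1/(En)$.

Declare $f$ the winner if
$$T=\sum_{S\text{ heavy}}\hat\mu(S\mid\Omega)f(S)\hat\theta_S>0,$$
and declare $f'$ the winner otherwise.

**Step 3: If the estimates are accurate, $f_0$ wins all its tests.** The estimation errors, the light cells and (7) contribute at most $\delta$, $A\delta$ and $A\delta/2$, respectively, to the difference below. Hence
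$$\Big|T-\sum_S\mu(S\mid\Omega)f(S)\theta_S\Big|\le3A\delta. \tag{9}$$

Fix any domain $e$. Since $B_e\in\mathcal F$, some $b\in G$ has $\mu(B_e\ne b\mid\Omega)\le2\delta$. For a cell of positive measure, put
$$w_S=\mu(B_e\ne b\mid S),\qquad u_S=b(S)\cdot|\Delta_e|(S).$$
Then $h\le|u_S|\le1$ and $\operatorname{sgn}u_S=b(S)$. Both $|\Delta_e(S)-u_S|$ and $|B_e(S)-b(S)|$ are at most $2w_S$. Therefore
$$|q(\Delta_e(S))-B_e(S)|\le\alpha_k+4Aw_S.$$
Average this over cells and over the domain distribution, and combine it with (9). This gives
$$\Big|T-\int f\,\mathbb EB_e\,d\mu(\cdot\mid\Omega)\Big|\le g-\gamma+11A\delta.$$
By (7), (8) and the margin between domains, $\int f_0\,\mathbb EB_e\,d\mu(\cdot\mid\Omega)\ge g-\delta$. If $f=f_0$, it follows that $T\ge\gamma-12A\delta>0$. If $f'=f_0$, then $f=-f_0$ on $\Omega$, and $T<0$ in the same way.

Let $W\subseteq\mathcal F_0$ be the set of candidates that lose no test. Then $f_0\in W$. No member of $W$ was tested against $f_0$, so (6) gives $\mu(f\ne f_0)\le2\epsilon$ for all $f\in W$.

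**Step 4: Local ERM.** Output the member $\hat f$ of $W$ with the fewest mistakes on the second half. If $W$ is empty, output any member of $\mathcal F$. On the preceding events, $\mu(\hat f\ne f^*)\le3\epsilon$.

To bound the excess error, condition only on the first half, and fix $f\in\mathcal F_0$ with $\mu(f\ne f_0)\le2\epsilon$. Let $Z_e$ be the number of mistakes of $f$ minus that of $f_0$ in a second-half domain $e$. These variables are independent with mean $n(L(f)-L(f_0))$.

We have $|Z_e|\le N$ for a binomial variable $N$ with mean at most $2\lambda\le2$. Thus
$$\mathbb EZ_e^2e^{|Z_e|}\le2(\mathbb Ee^{2N}-1)\le C\lambda.$$
For $s=\sqrt{\ell/(E\lambda)}\le1$, this gives $\mathbb Ee^{-sZ_e}\le\exp(-s\,\mathbb EZ_e+Cs^2\lambda)$. If $\mathbb EZ_e\ge C's\lambda$, then
$$\Pr\Big(\sum_eZ_e\le0\Big)\le e^{-(C'-C)\ell/3}.$$
Take $C'$ large and apply a union bound over $\mathcal F_0$. Outside events of total probability $3/(En)$, (8) now yields
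$$L(\hat f)-L(f^*)\le\frac{C's\lambda}n+\kappa=\frac{C'\sqrt K}n\Big(\frac\ell E\Big)^{\frac{k+1}{2k}}+\kappa .$$
Both $\kappa$ and the failure probability are $O(\ell/(En))$. They are absorbed into the stated bounds because $\ell\le E$. ∎

## C Proofs of the Remaining Statements

Throughout this appendix, $\rho=(1-h)/(1+h)$.

### C.1 Proof of Proposition 4

The best linear approximation is $2u/(1+h)$, so $\alpha_1=\rho$. We next verify the classical estimates
$$\tfrac13\rho^j\le\alpha_j(h)\le2\rho^{m},\qquad j=2m-1. \tag{10}$$
Let $T_i$ be the Chebyshev polynomial of degree $i$, and put $\tilde T_i(z)=T_i\big(\frac{1+h^2-2z}{1-h^2}\big)$. Then $|\tilde T_i|\le1$ on $[h^2,1]$, and $\tilde T_i(0)=(\rho^i+\rho^{-i})/2$.

For an optimal $q$, write $1-q(u)^2=P(u^2)$. Then $\deg P\le j$, $P(0)=1$, and $|P|\le3\alpha_j$ on $[h^2,1]$. Chebyshev's extremal property gives $1\le3\alpha_j\tilde T_j(0)\le3\alpha_j\rho^{-j}$. This is the lower bound.

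For the upper bound, take
$$q(u)=\frac2\pi\int_0^\infty\frac u{u^2+y^2}\Big(1-\frac{\tilde T_m(u^2)}{\tilde T_m(-y^2)}\Big)dy.$$
The bracket vanishes at $u^2=-y^2$, so $q$ is an odd polynomial of degree at most $j$. Without the bracket, the expression equals $\operatorname{sgn}u$. The error is therefore at most $1/\tilde T_m(0)\le2\rho^m$.

Now (10) shows that $k$ is finite. Since $\log(1/\rho)\sim2h$, it also gives the stated growth of $k$.

The function $\alpha_j(h)$ is continuous and nonincreasing in $h$. By (10) and $\alpha_j\le\rho$, the equation $\alpha_j(h)=h$ has a unique root $h_j\in(0,1)$.

Moreover, $\alpha_{j+2}<\alpha_j$. Otherwise the optimal $q$ of degree $j$ would remain optimal for degree $j+2$, and the alternation theorem would give $1-q$ at least $m+1$ positive zeros. This contradicts Descartes' rule, since $1-q$ has at most $m+1$ terms.

Hence $h_1>h_3>\cdots$. For $g=h$ and odd $j\ge3$, we have $k=j$ exactly when $h\in(h_j,h_{j-2}]$.

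Finally, we compute the entries of Table 1. Solving $\rho=h$ gives $h_1=\sqrt2-1$. By alternation, the best cubic is proportional to $u(z-u^2)$ with $z=1+h+h^2$. So $h_3=0.2708\ldots$ is the root of $2(z/3)^{3/2}(1-h)=h(1+h)^2$. ∎

### C.2 Proof of Theorem 5

Put all mass on $x_1$, and let $\Delta_e(x_1)=aU_e$, where $a=\pm1$ and $U_e\sim\nu_t$. The pooled data are determined by the sum $S$ of all labels.

First take $t=0$. The sum of one domain's labels has mean zero and the same variance for both values of $a$. The measure $\nu$ gives positive mass to $(-1,1)$, since its mean differs from its mean sign. So this sum takes every value in $\{-n,-n+2,\dots,n\}$.

The lattice local limit theorem (Petrov, 1975, Chapter VII) gives
$$\sup_{z\in En+2\mathbb Z}\big|\sqrt E\Pr(S=z)-2\varphi(z/\sqrt E)\big|\to0,$$
with the same centered Gaussian density $\varphi$ for both values of $a$. Chebyshev's inequality controls the tails. The two laws of $S$ therefore have total variation distance $o(1)$.

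Now take $t=1/(8\sigma\sqrt E)$, which is at most one for large $E$. By (1), each law moves by at most $\sqrt E\,t\sigma=1/8$. Their distance is thus at most $1/2$ for large $E$. Every pooled learner then errs with average probability at least $1/4$, and each error costs $t\sigma^2\ge h/(8\sqrt E)$. ∎

### C.3 Proof of Theorem 6

Since $k\ge3$, we have $\rho\ge g$. Let $\mu$ be uniform on $\mathcal X=[v]\times[4^v]$. Let $\Pi$ be the law of independent signs on $\mathcal X$, each with mean $\rho$.

**The class.** Draw $4^v$ patterns from $\Pi$, and put $\eta=2^{-v/4}$. Apply Hoeffding's inequality to every event on every set of $v$ points. The total probability of a deviation above $\eta$ is at most
$$2\,(v4^v)^v\,2^{2^v}\exp(-2\cdot2^{3v/2}),$$
which is less than one for large $v$. So we can fix patterns whose empirical law has every $v$-point marginal within $\eta$ of that of $\Pi$ in total variation.

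Mix this law with the all-ones pattern, giving the latter weight $2\eta/h$. Call the resulting random pattern $b$. Since $1-\rho\ge h$, we have $\mathbb Eb(x)\ge\rho$ for every $x$. All marginals of $b$ on at most $v$ points are within $3\eta/h$ of those of $\Pi$.

Let $\mathcal F$ consist of the functions $(i,z)\mapsto a_ib(i,z)$, with $a\in\{\pm1\}^v$ and $b$ in this support. It shatters $v$ points and has at most $2^{3v+1}$ members.

**The domains.** Put $\tau=\min\{g,\sqrt{v/(32En)}\}$. Given $a$ and an independent copy $b_e$ of $b$, define
$$\Delta_e(i,z)=\begin{cases}a_i\big(h+(1+h)\tau\big),&b_e(i,z)=1,\\-a_i,&b_e(i,z)=-1.\end{cases}$$
Since $\tau\le\rho$, we have $h\le|\Delta_e|\le1$. If $b_e$ had law $\Pi$, the mean of $a_i\Delta_e(i,z)$ would be exactly $\tau$. Under its actual law the mean is at least $\tau$. The instance therefore lies in $\mathcal P(g,h,\mathcal F)$, with $f^*(i,z)=a_i$.

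**Label recovery.** A domain's sample repeats a point with probability at most $n^2/(v4^v)\le v4^{-v}$. Compare the training set with $En$ independent examples whose regression function is $(i,z)\mapsto a_i\tau$. For large $v$, the total variation distance between them is at most
$$E\big(3\eta/h+v4^{-v}\big)\le1/8.$$
For these independent examples, flipping $a_i$ gives $H^2\le2En\tau^2/v\le1/16$. So flipping $a_i$ changes the law of the actual training set by at most $\frac18+\frac14+\frac18=\frac12$.

For uniform $a$, every point is therefore mislabeled with probability at least $1/4$. Hence $D_{E,n}\ge1/4$ and $R_{E,n}\ge\tau/4$. ∎
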